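# Optimal Token Passing for Decentralized Reinforcement Learning with Heterogeneous Losses and Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental methods let edge agents learn a common policy by passing a token around a Hamiltonian cycle. Lei, Ye, Xiao, Skoglund and Han apply such a method to reinforcement learning (RL) agents that share their dynamics but differ in both loss and initial state distribution. Their analysis concerns stationary points. We ask how much the token must carry before the policy is close to optimal. Consider $N$ agents, $S$ states, $A$ actions and a discount factor $\alpha\ge A^{-1/2}$. One lap gives regret $\Delta/(1-\alpha)$, where $\Delta$ measures the correlation between initial states and losses. We prove that reducing this regret by a factor $\varepsilon$ takes, in the worst case, the equivalent of
$$\min\{N,\ S,\ \varepsilon^{-\ln A/\ln(1/\alpha)}\}$$
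laps of a policy-sized token, up to logarithms and polynomial factors in $A$ and $1/(1-\alpha)$. The cost can thus be exponential in the horizon, although either kind of heterogeneity alone costs one lap. The lower bound allows arbitrary interaction, known dynamics and unlimited computation. A two-pass algorithm attains it. We also locate the regret thresholds at which the cost jumps, including their constants.

## I. Introduction

### A. Background

When RL is spread over edge devices, the links between the devices are often the scarce resource. Incremental methods use one link at a time: a token visits the agents in a fixed cyclic order, and each agent updates it from local data [1], [2].

The adaptive stochastic incremental ADMM (asI-ADMM) of [1] applies this idea to parallel RL. All agents have the same transition kernel, and agent $i$ has its own loss $g_i$ and its own initial distribution $\beta_i$. Identical vehicles with different bases and different missions are an example. The agents seek one policy that minimizes the sum of their discounted losses.

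If only the losses differ, or only the initial distributions, the sum is the objective of one averaged Markov decision process (MDP), which the token can collect in one lap. If both differ, the initial state carries information about the loss, and averaging discards this information. We determine how much communication it takes to make use of it.

### B. Related Work

The guarantees in [1] and [3] bound a gradient norm. Global guarantees are known for a common kernel and a common initial distribution, where the problem is a single MDP [4], and under a condition on visitation ratios [5]. With different kernels, optimal policies may have to randomize, and stationary points may be suboptimal [5], [6]. The global bounds for that case contain an error term caused by heterogeneity [6], [7]. These works do not determine what it costs to reduce such a term.

The closest communication result that we know is that of Salgia and Chi [8]. For identical agents and a class of Q-learning algorithms, they show that about $SA/(1-\alpha)$ bits per agent are necessary and sufficient for a saving in samples. Our lower bound concerns heterogeneous agents, holds for every token algorithm, and persists when samples are free.

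We build on several known ideas. Reusing uniformly random trajectories to evaluate many policies is due to Kearns, Mansour and Ng [9]. The exponent $\ln A/\ln(1/\alpha)$ and the threshold $\alpha^2A=1$ occur in open-loop planning, where the resource is simulator calls [10]. The determinant weights in Lemma 1 are used for stochastic games in [11], and the case of one randomized state is the line theorem of [12]. Our lower bound combines multiparty set disjointness [13]–[15] with random routing in the spirit of [16]. Disjointness has also been used for distributed classification [17].

### C. Contributions

Let $H=1/(1-\alpha)$. Our results are as follows.

- We give a two-pass algorithm with regret $(1+\eta)\alpha^D\Delta H$ for any depth $D$. It communicates about as much as $A^{D-1}$ laps of a policy-sized token.
- We prove that regret $(1-\eta)\alpha^D\Delta H$ requires about $A^D$ laps when $N$ and $S$ are large. This holds for every discount factor and for deterministic dynamics.
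- We deduce the optimal trade-off between communication and regret. To our knowledge, no lower bound exponential in the horizon was previously known for agents with shared dynamics.
- For comparison, we show that a stationary consensus policy can be worse than the one-lap guarantee by a factor of order $H$, and no more.

Section II states the problem and the algorithm. Section III gives the lower bound and the trade-off. Section IV treats stationary points, and Section V concludes. Longer proofs are in the appendices.

We write $[m]=\{1,\dots,m\}$ and $\operatorname{span}(f)=\max f-\min f$. The symbols $c,C$ and $O(\cdot)$ refer to positive absolute constants.

## II. Problem Formulation and Trajectory Based Algorithm

### A. The Learning Problem on a Hamiltonian Cycle

There are $S$ states, $A\ge2$ actions and a kernel $P$ known to all agents. Agent $i\in[N]$ privately holds an initial distribution $\beta_i$ and a loss $g_i(s,a)\in[0,1]$. As in [1], a policy is a conditional distribution $\pi(a|s)$ that depends only on the current state. The objective and the regret are
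$$J(\pi)=\frac1N\sum_{i=1}^N\mathbb E^\pi_{s_0\sim\beta_i}\sum_{t\ge0}\alpha^tg_i(s_t,a_t),\qquad \operatorname{Reg}(\pi)=J(\pi)-\min_{\pi'}J(\pi').\tag{1}$$

Let $\beta$ and $g$ be the averages of the $\beta_i$ and the $g_i$, and let $\bar J$ be the objective of the MDP $(P,\beta,g)$. For states $x$ with $\beta(x)>0$, define
$$\Gamma(x;s,a)=\frac1N\sum_i\beta_i(x)g_i(s,a),\qquad h^x(s,a)=\frac{\Gamma(x;s,a)}{\beta(x)}-g(s,a).\tag{2}$$
Thus $g+h^x$ is the expected loss function of a random agent, given that it starts at $x$.

**Assumption 1.** For a known $\Delta\in(0,1/2]$, every $x$ with $\beta(x)>0$ satisfies $\operatorname{span}(h^x)\le\Delta$.

All $h^x$ vanish if the $\beta_i$ coincide or if the $g_i$ coincide.

In a *token protocol*, a self-delimiting bit string makes a prescribed number of passes around the cycle $1\to2\to\dots\to N\to1$. At each visit, the agent replaces the string by any function of its data, the strings it has seen, and public random bits. At the end, agent $N$ outputs a policy $\hat\pi$. The *cost* of the protocol is
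$$\Lambda=\frac{\text{worst-case total number of bits on the busiest link}}{SA}.$$
One lap of tabular asI-ADMM sends $2SA$ numbers over each link. Hence $\Lambda$ counts laps of a policy-sized token, up to the word length. The *regret of a protocol* is the supremum of $\mathbb E\operatorname{Reg}(\hat\pi)$ over data satisfying Assumption 1.

Our algorithm keeps the averaged objective and estimates the effect of $h$ over the first $D$ steps. Fix a reference pair $(s^\circ,a^\circ)$ and put $\tilde h^x=h^x-h^x(s^\circ,a^\circ)$, so that $|\tilde h^x|\le\Delta$. For a trajectory $\zeta=(s_t,a_t)_{t<D}$ and a deterministic policy $\sigma$, let
$$Y(\sigma;\zeta)=\sum_{t<D}\alpha^tA^{t+1}\,\mathbf 1\{\sigma(s_u)=a_u\text{ for all }u\le t\}\,\tilde h^{s_0}(s_t,a_t).\tag{3}$$

> **Algorithm 1: Two-pass trajectory token** (depth $D$, sample size $n$)
>
> 1. Draw $I_1,\dots,I_n$ independently and uniformly from $[N]$, using public randomness.
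> 2. **First pass.** For each $l$, agent $I_l$ draws $s_0\sim\beta_{I_l}$, takes $D$ independent uniform actions, and appends the trajectory $\zeta_l$ to the token.
> 3. **Second pass.** The agents accumulate $\beta$ and $g$. For each $\zeta_l$, they also accumulate $\Gamma(s_0;s^\circ,a^\circ)$ and $\Gamma(s_0;s_t,a_t)$ for $t<D$.
> 4. Agent $N$ outputs a deterministic policy minimizing $\hat J(\sigma)=\bar J(\sigma)+\frac1n\sum_lY(\sigma;\zeta_l)$.

### B. Regret Analysis

We first justify the restriction to deterministic policies. It relies on the shared kernel and fails without it [5], [6].

**Lemma 1.** *The objective $J$ has a deterministic minimizer.*

*Proof.* Let $P_\pi$ and $g_{i,\pi}$ be the transition matrix and the loss vector under $\pi$. By Cramer's rule, $J=\Phi/\Psi$, where $\Psi(\pi)=\det(I-\alpha P_\pi)$. The numerator $\Phi$ is a fixed linear combination of determinants in which one column of $I-\alpha P_\pi$ is replaced by some $g_{i,\pi}$.

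Row $s$ of each of these matrices is a $\pi(\cdot|s)$-mixture of fixed rows. With $p(\sigma)=\prod_s\pi(\sigma(s)|s)$, multilinearity gives
$$J(\pi)=\frac{\sum_\sigma p(\sigma)\Psi(\sigma)J(\sigma)}{\sum_\sigma p(\sigma)\Psi(\sigma)}.$$
Every $\Psi(\sigma)$ is positive, since $\det(I-tP_\sigma)$ equals one at $t=0$ and does not vanish on $[0,1)$. So $J(\pi)$ is an average of values of deterministic policies. ∎

**Lemma 2.** *For $D\ge0$, let*
$$J_D(\pi)=\bar J(\pi)+\mathbb E^\pi_{s_0\sim\beta}\sum_{t<D}\alpha^t\tilde h^{s_0}(s_t,a_t).$$
*Then $\operatorname{span}(J-J_D)\le\alpha^D\Delta H$, where the span is taken over policies.*

*Proof.* Given $s_0$, the law of the trajectory does not depend on the agent. Hence
$$J(\pi)=\bar J(\pi)+\mathbb E^\pi_{s_0\sim\beta}\sum_{t\ge0}\alpha^th^{s_0}(s_t,a_t).\tag{4}$$
Up to a constant, $J-J_D$ is the part of this sum with $t\ge D$. For each $s_0$, that part lies in an interval of length $\alpha^D\Delta H$ that does not depend on $\pi$. ∎

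Taking $D=0$ shows that solving the averaged MDP gives regret at most $\Delta H$. This is the one-lap guarantee.

**Theorem 1.** *Let $\alpha^2A\ge1$, $D\ge1$ and $\eta\in(0,1)$, and set*
$$n=\left\lceil\frac{64D^2A^D\ln(2A^S)}{\alpha^2\eta^2}\right\rceil.$$
*With words of $w=O(\log(NSA^D/(\eta\Delta)))$ bits, Algorithm 1 satisfies*
$$\mathbb E\operatorname{Reg}(\hat\pi)\le(1+\eta)\alpha^D\Delta H,\qquad \Lambda=O\!\left(\frac{wD^3\log A}{\alpha^2\eta^2}\,A^{D-1}\right).$$

*Proof.* See Appendix A. ∎

**Remark 1.** Theorem 1 bounds communication only. Step 4 may be carried out by exhaustive search, and we do not claim polynomial running time.

## III. Communication Limits of Decentralized RL

### A. Lower Bound

Algorithm 1 uses almost no interaction, whereas a gradient method adapts its messages on every lap. The next theorem shows that this adaptivity gains little in the worst case.

**Theorem 2.** *Let $\alpha,\eta\in(0,1)$, $D\ge1$ and $S\ge(D+1)A^D$. There is a deterministic kernel on which every token protocol with regret at most $(1-\eta)\alpha^D\Delta H$ has cost*
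$$\Lambda\ \ge\ \frac{c\,\eta^6}{D}\min\left\{N,\frac{A^D}{D}\right\}-1.$$

*Proof.* See Appendix B. ∎

The kernel is a routing network. Each initial state can reach $A^{D+1}$ terminal choices, and the agents starting there must find one on which they all agree. Many initial states share the same network, so the number of possibilities to be compared far exceeds $SA$. The routes are nevertheless sparse enough for one policy to serve almost all of them.

### B. The Optimal Trade-off

Let $\Lambda^*(\varepsilon)$ be the least cost of a protocol with regret at most $\varepsilon\Delta H$, in the worst case over kernels.

**Corollary 1.** *Let $\alpha^2A\ge1$ and $\varepsilon\in(0,1]$. Put*
$$\nu=\frac{\ln A}{\ln(1/\alpha)},\qquad Q=\min\{N,S,\varepsilon^{-\nu}\},\qquad L=\log_2\frac{NSAH}{\varepsilon\Delta}.$$
*Then*
$$\frac{c\,Q}{A^2H^6L^3}-1\ \le\ \Lambda^*(\varepsilon)\ \le\ C A^2H^2L^5\,Q.\tag{5}$$

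*Proof.* Take $\eta=1-\alpha$ in both theorems, and note that $\alpha^{-\nu}=A$.

For the upper bound, the token can collect all the data in $O(NSA)$ words, or all of $\Gamma$ in $S^2A$ words. Rounding to precision $\xi$ changes $J$ by at most $2SH\xi$, so words of $O(L)$ bits suffice. This covers $Q=N$ and $Q=S$. If $Q=\varepsilon^{-\nu}$, take the least $D\ge1$ with $A^{D-1}\ge Q$. Then $(1+\eta)\alpha^D\le\alpha^{D-1}\le\varepsilon$. Now apply Theorem 1, using $A^{D-1}\le AQ$, $\alpha^{-2}\le A$ and $D,w=O(L)$.

For the lower bound, we may assume $Q\ge2A^2$. Take the largest $D$ with $(D+1)A^{D+1}\le Q$. Then $\varepsilon\le\alpha^{D+1}=(1-\eta)\alpha^D$ and $N,S\ge(D+1)A^D$. Maximality gives $A^D>Q/((D+2)A^2)$, and $D\le L$. Theorem 2 completes the proof. ∎

Since $\nu\sim H\ln A$ as $\alpha\to1$, halving the one-lap regret in a large system has cost exponential in the horizon. When there are many actions, the theorems determine the regret up to a factor $1+o(1)$.

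**Corollary 2.** *Fix $\alpha$, $\Delta$ and a noninteger $\ell>0$. Let $A\to\infty$, with $N$ and $S$ at least $A^{\lceil\ell\rceil+1}$ and at most polynomial in $A$. The least regret attainable at cost $A^\ell$, in the worst case over kernels, tends to $\alpha^{\lceil\ell\rceil}\Delta H$.*

*Proof.* Let $D=\lceil\ell\rceil$ and fix $\eta$. The cost in Theorem 1 is $A^{D-1+o(1)}$, and the bound in Theorem 2 is $A^{D-o(1)}$. The budget $A^\ell$ eventually lies between them. Finally let $\eta\to0$. ∎

**Remark 2.** For deterministic kernels, sampling is unnecessary. The function $J_D$ depends only on $\beta$, $g$, and the entries $\Gamma(x;s,a)$ for which $(s,a)$ is the reference pair or $s$ is reachable from $x$ in fewer than $D$ steps. There are $O(SA^D)$ such entries, and one pass collects them. Thus (5) holds for every $\alpha$ within the class of deterministic kernels. We have not determined the exponent for stochastic kernels with $\alpha^2A<1$, a case that requires $\alpha<0.71$.

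**Remark 3.** The localization experiment of [1] has $A=4$ and $\alpha=0.99$, for which $\nu\approx138$. This is a worst case over kernels. For deterministic moves on a planar grid, at most $2D^2$ states are reachable from each $x$ in fewer than $D$ steps. Remark 2 then gives cost $O(LD^2)$ with $D=O(H\log(2/\varepsilon))$.

## IV. Comparison with Stationary Points

Call $\pi$ *stationary* if $\langle\nabla J(\pi),\pi'-\pi\rangle\ge0$ for all policies $\pi'$. This is the policy-space form of the criterion studied in [1]. For a single MDP whose initial distribution has full support, it implies optimality [18].

**Theorem 3.** *If $\beta$ has full support, every stationary policy has regret at most $\Delta H(H+1)$. Conversely, let $0<u<\min\{\alpha\Delta H,1-\Delta\}$. There is an instance with $N=S=A=2$ and uniform $\beta$ that has a strict local minimizer of regret $uH$.*

*Proof.* See Appendix C. ∎

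For example, take $\alpha=0.99$ and $\Delta=0.01$, so that all objective values lie in $[0,100]$. A strict local minimizer can have regret $98$, while solving the averaged MDP gives regret at most $1$.

## V. Conclusions

We determined the communication needed for a near-optimal consensus policy when agents share their dynamics but differ in both losses and initial states. In large systems, each further factor $\alpha$ in regret costs about a factor $A$ in laps, until it becomes cheaper to send the whole problem. Two passes with a large token are essentially as good as any number of passes with a small one. The exponent for stochastic kernels with $\alpha^2A<1$ remains open, as does the cost for an arbitrary fixed kernel.

## Appendix A: Proof of Theorem 1

*1) Sampling error.* The trajectories are independent and identically distributed, with $s_0\sim\beta$. The indicator in (3) equals one with probability $A^{-(t+1)}$. Conditioned on this event, the trajectory up to time $t$ has the law induced by $\sigma$. Hence $\mathbb EY(\sigma;\zeta)=J_D(\sigma)-\bar J(\sigma)$. Since $\alpha\sqrt A\ge1$, the triangle inequality gives
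$$(\mathbb EY^2)^{1/2}\le\Delta\sum_{t<D}\alpha^tA^{(t+1)/2}\le\Delta D\alpha^{D-1}A^{D/2},\qquad |Y|\le\Delta D\alpha^{D-1}A^D.$$

We use Bernstein's maximal inequality [19, Theorem 2.10 and Corollary 2.6]. Consider $M$ averages, each of $n$ independent copies of a variable with second moment at most $v$ and absolute value at most $b$. The expected largest absolute deviation from their means is at most
$$\sqrt{\frac{2v\ln(2M)}n}+\frac{b\ln(2M)}{3n}.$$
Here $M=A^S$. Put $z=\sqrt{A^D\ln(2A^S)/n}$, so that $z\le\alpha\eta/(8D)$. In exact arithmetic,
$$\mathbb E\max_\sigma|\hat J(\sigma)-J_D(\sigma)|\le\Delta D\alpha^{D-1}\left(\sqrt2\,z+\frac{z^2}3\right)\le\frac\eta4\alpha^D\Delta H.\tag{6}$$

*2) Rounding error.* Each agent rounds its terms $\beta_i(x)$, $g_i(s,a)$ and $\beta_i(x)g_i(s,a)$ down to multiples of $\xi$. The resulting averages $\hat\beta,\hat g,\hat\Gamma$ are too small by at most $\xi$ in each entry. This changes $\bar J$ by at most $2SH\xi$.

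The ratio $\rho=\hat\Gamma/\hat\beta$, with $0/0=0$, lies in $[0,1]$. Moreover,
$$|\beta\rho-\Gamma|=|(\beta-\hat\beta)\rho-(\Gamma-\hat\Gamma)|\le\xi.$$
So each value of $\tilde h^x$ has error at most $4\xi/\beta(x)$. We have $\mathbb E[1/\beta(s_0)]\le S$ and $\sum_{t<D}A^{t+1}\le2A^D$. The expected largest change in $\hat J$ is therefore at most $10SA^DH\xi$. With $\xi=\eta\alpha^D\Delta/(40SA^D)$, this equals the right side of (6). Since $\alpha^{-D}\le A^{D/2}$, each running sum fits in a word of the stated length.

*3) Conclusion.* By Lemmas 1 and 2,
$$\operatorname{Reg}(\hat\pi)\le\alpha^D\Delta H+2\max_\sigma|\hat J(\sigma)-J_D(\sigma)|.$$
Taking expectations gives the regret bound. Each link carries $O(nD+SA)$ words, which gives the cost. ∎

## Appendix B: Proof of Theorem 2

We use the following result [14], [15], which sharpens [13].

**Unique disjointness.** Each of $k\ge2$ players holds a subset of $[n]$. The sets are promised either to be pairwise disjoint, or to have one element in common and be otherwise pairwise disjoint. Every public-coin blackboard protocol that distinguishes the two cases with error at most $1/4$ uses at least $c_0n/k$ bits in the worst case. Here $c_0\in(0,1]$ is absolute.

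Set
$$k=\lceil4/\eta\rceil,\qquad m_0=\left\lfloor\frac{\min\{N,A^D/D\}}{k(k+1)}\right\rfloor,\qquad m=(k+1)m_0,\qquad F=\left\lfloor\frac S{(D+1)A^D}\right\rfloor.$$
We will prove
$$\Lambda\ge\frac{c_0m_0}{16k^4D}-\frac12.\tag{7}$$
This implies the theorem, because $5\le k\le5/\eta$. We may assume $m_0\ge1$. Note that
$$km\le N,\qquad kmD\le A^D.\tag{8}$$

*1) The kernel.* Take $F$ disjoint copies of the following butterfly network. For $0\le t\le D$, the states at level $t$ are $(a_1,\dots,a_t;y)$, where the $a_u$ are actions and $y$ is a residue modulo $A^{D-t}$. For $t<D$, action $a$ leads to
$$(a_1,\dots,a_t,a;\ y\bmod A^{D-t-1}).$$
States at level $D$ are absorbing. Any states outside the copies are absorbing and unused.

For $j\in[m]$, the level-zero state with $y=j$ is the *source with index $j$* of its copy. An *exit* is a level-$D$ state together with an action. There are $T=FA^{D+1}$ exits. Within a copy, exits correspond to words of $D+1$ actions, and playing a word from any source leads to its exit.

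*2) The agents.* A *pattern* is a tuple $(Z_1,\dots,Z_k)$ of $m_0$-element subsets of $[m]$, of one of two types:

- It is *plain* if the sets are pairwise disjoint.
- It is *marked at $j$* if all the sets contain $j$ and are otherwise pairwise disjoint.

Permutations of $[m]$ act transitively on the plain patterns and on the marked patterns. An instance assigns a pattern $(Z_{1,e},\dots,Z_{k,e})$ to every exit $e$.

For each $(p,j)\in[k]\times[m]$, create $\lfloor N/(km)\rfloor$ agents of type $(p,j)$. By (8), these make up a fraction $\phi>1/2$ of all agents. An agent of type $(p,j)$ starts at the source with index $j$ in a uniformly random copy. Its loss is
$$1-(\Delta/\phi)\mathbf 1\{j\in Z_{p,e}\}\in[0,1]$$
at exit $e$, and one elsewhere. The remaining agents have constant loss one and start at a uniformly random source. Agents with the same $p$ occupy the $p$-th of $k$ consecutive arcs of the cycle. The remaining agents join the last arc.

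The average $\beta$ is uniform on the $Fm$ sources. Given a source $x$ with index $j$, each type $(p,j)$ has conditional probability $\phi/k$. Define
$$r_x(e)=\frac1k\,|\{p:j\in Z_{p,e}\}|\in\{0,1/k,1\}.$$
Then $g(e)+h^x(e)=1-\Delta r_x(e)$. Averaging over sources gives $g(e)=1-\Delta/(k+1)$. So $h^x(e)=\Delta\big(\frac1{k+1}-r_x(e)\big)$ at exits, and $h^x=0$ elsewhere. Assumption 1 therefore holds for every instance.

Let $q_\pi(e|x)$ be the probability that $(s_D,a_D)=e$ when $\pi$ starts at $x$. The law of $(s_t,a_t)$ is the same for all $t\ge D$. Consequently,
$$J(\pi)=H-\alpha^D\Delta H\,W(\pi),\qquad W(\pi)=\frac1{Fm}\sum_{x,e}q_\pi(e|x)r_x(e).\tag{9}$$
Call $(x,e)$ a *hit* if $e$ belongs to the copy of $x$ and is marked at the index of $x$. Each marked exit belongs to exactly one hit.

*3) A random instance has a good policy.* Let $R=kFm$. By (8), $R\le T/2$. Draw $R$ marked patterns and $T-R$ plain patterns independently, each uniformly within its type. Assign them to the exits by a uniform bijection. We claim that
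$$\mathbb E\max_\pi W(\pi)\ge1-2/k.\tag{10}$$

Fix a source. Each marked pattern gives it a hit with probability $1/(Fm)$. These events are pairwise nonpositively correlated, because exits are sampled without replacement and marks are independent. The number of hits thus has mean $k$ and variance at most $k$. By Chebyshev's inequality, it is zero with probability at most $1/k$.

Let every source that has a hit choose the exit of one of its hits uniformly as its target. The construction is invariant under permutations of the exits within a copy. Hence, given that two sources of one copy have targets, these form a uniform pair of distinct exits.

The routes from sources with indices $j,j'$ meet at level $t\ge1$ exactly when $j\equiv j'\pmod{A^{D-t}}$ and their targets share the first $t$ letters. For fixed $j$, at most $m/A^{D-t}$ other indices satisfy the congruence. For each of them, the letters agree with probability at most $A^{-t}$. Summing over levels, a given source has a route that meets another route with probability at most $Dm/A^D\le1/k$.

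One deterministic policy follows all routes that meet no other route, including their final actions. Each such route contributes $1/(Fm)$ to $W$. This proves (10).

Now let $\hat\pi$ be the output of a protocol as in the theorem. By (9) and (10),
$$\mathbb EW(\hat\pi)\ge\eta-2/k\ge2/k.$$
For each source $x$, sample $e_x\sim q_{\hat\pi}(\cdot|x)$. If $(x,e_x)$ is not a hit, then $r_x(e_x)\le1/k$. Therefore
$$\mathbb E\,|\{x:(x,e_x)\text{ is a hit}\}|\ge Fm/k=R/k^2.\tag{11}$$

*4) The reduction.* Take a unique disjointness input on a universe of size
$$n=(T-R+1)m_0\ge Tm_0/2.$$
Split the universe into $T-R+1$ blocks, each identified with $[m_0]$. In each block, player $p$ pads its set to size $m_0$ with elements of $\{pm_0+1,\dots,(p+1)m_0\}$. Every block becomes a plain pattern, except that a block containing the common element becomes a marked pattern.

The players append $R-1$ publicly known marked patterns. With public coins, they apply an independent uniform permutation of $[m]$ to each pattern and assign the patterns to exits by a uniform bijection. This needs no communication.

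Player $p$ now knows the data of arc $p$. The players simulate the token protocol with fresh coins, writing the token on the blackboard whenever it leaves an arc. This takes at most $kSA\Lambda$ bits. The last player samples the exits $e_x$ and writes their words, using $Fm(D+1)\lceil\log_2A\rceil$ bits. For every source $x$, each player $p$ then reports whether the index of $x$ lies in $Z_{p,e_x}$, using $kFm$ bits in total. The players answer "intersecting" if they find a hit whose pattern is not one of those appended.

On disjoint inputs, they never answer "intersecting". On intersecting inputs, the instance has exactly the law of part 3). After the permutations, the $R$ marked patterns are independent and identically distributed. So, conditioned on the instance, the hit arising from the input is uniform among the $R$ hits. The sampled exits depend only on the instance and on fresh coins. By (11), the players find this hit with probability at least $1/k^2$. Repeating the procedure $2k^2$ times reduces the error to at most $e^{-2}<1/4$.

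*5) Counting bits.* The disjointness bound gives
$$2k^2\Big[kSA\Lambda+Fm\big((D+1)\lceil\log_2A\rceil+k\big)\Big]\ge\frac{c_0m_0FA^{D+1}}{2k}.$$
Divide by $2k^3SA$. We have $FA^D\ge S/(4D)$, and (8) gives $Fm\le S/(k(D+1))$. Hence
$$\Lambda\ge\frac{c_0m_0}{16k^4D}-\frac{\lceil\log_2A\rceil}{k^2A}-\frac1{k(D+1)A}.$$
The last two terms total less than $1/2$, which proves (7). ∎

## Appendix C: Proof of Theorem 3

Write $V_f^\pi$ and $Q_f^\pi$ for the value functions of a loss $f$, and let $G=(I-\alpha P_\pi)^{-1}$. By (4) and the policy gradient formula,
$$\frac{\partial J}{\partial\pi(a|s)}=\sum_x\beta(x)G(x,s)\,Q^\pi_{g+h^x}(s,a).$$
Fix $s$. The weights $\beta(x)G(x,s)$ are nonnegative and have positive sum. Let $f$ be the corresponding weighted average of the $h^x$, so that $\operatorname{span}(f)\le\Delta$. Stationarity gives $Q^\pi_{g+f}(s,a)\ge V^\pi_{g+f}(s)$ for all $a$. Since $Q^\pi_f(s,a)-V^\pi_f(s)\le\Delta H$, we obtain
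$$V^\pi_g(s)-Q^\pi_g(s,a)\le\Delta H.$$
Summing this inequality with discounts along a trajectory of any policy $\pi'$ gives $\bar J(\pi)-\bar J(\pi')\le\Delta H^2$. Lemma 2 with $D=0$ then yields the upper bound.

For the converse, let agent $i\in\{1,2\}$ start in state $i$. The two actions are to stay and to move to the other state. Moving has loss zero. For agent $i$, staying has loss $u$ in state $i$ and loss $u+\Delta$ in the other state. Each $h^x$ takes the values $0$ and $\pm\Delta/2$, so Assumption 1 holds.

Let $p$ and $q$ be the probabilities of moving in the two states. Solving the two Bellman equations gives
$$\frac{J(p,q)}H=u+\frac{\frac{p+q}2\big(\alpha\Delta-(1-\alpha)u\big)-\alpha(2u+\Delta)pq}{1-\alpha+\alpha(p+q)}.$$
Since $u<\alpha\Delta H$, the linear term in the numerator has a positive coefficient. Thus $(0,0)$ is a strict local minimizer with value $uH$, whereas $J(1,1)=0$. ∎
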